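\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\CI}{\mathcal{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\pto}{\stackrel{p}{\to}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\bar}{\overline}

\begin{document}
\title{Asymptotically Exact Inference on the Sample Average Treatment Effect with Unignorably Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since Neyman, inference on the average treatment effect for the units in an experiment has relied on two principles: sampling-based intervals are conservative, and the excess coverage cannot be removed. We show that both can fail when a few clusters are unignorably large. Cluster-robust intervals can undercover, even with the non-Gaussian critical values that the cluster score bootstrap estimates. We propose an interval whose asymptotic coverage is uniformly valid for every sequence of cluster sizes. We assume Bernoulli assignment of independent clusters and nondegenerate outcomes with bounded fourth moments. We also assume that a slowly growing number of the largest clusters have approximately continuous outcome distributions that resemble those of the next largest. All other potential outcomes may be fixed. In this model, an interval of the usual order of length can have asymptotically exact coverage, whatever the dependence between the two potential outcomes, if and only if those largest clusters account for almost all of the sum of squared sizes. For power-law sizes, this holds at every exponent below two, including Zipf's law, and fails above two. Our interval is exact whenever exactness is possible. It cannot be shortened by a fixed fraction when a few clusters dominate and the outcome distributions have no gaps, or, for any sizes, when the outcomes are identically distributed and normal.
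\end{abstract}

\section{Introduction}\label{sec:intro}

Cluster sizes in economic data are very unequal. Chiang, Sasaki, and Wang (2025, hereafter CSW) show that a few large clusters can then make the cluster-robust (CR) $t$-statistic non-Gaussian. Their remedy, the cluster score (CS) bootstrap, concerns a parameter of an infinite population from which the clusters are sampled. They leave the design-based framework of Abadie, Athey, Imbens, and Wooldridge (2023) as an open direction.

That direction matters because the standard examples of large clusters, such as states and cities, are often observed exhaustively. The natural target is then the average effect on the people who live in them, known as the sample average treatment effect. Inference on it has followed two principles since Neyman (1923). First, an interval for the population effect is conservative for the sample effect. Second, the excess coverage cannot be removed, because it depends on the correlation between two potential outcomes that are never observed together. It is natural to expect that large clusters leave these principles intact and change only the critical value.

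We show that they can overturn both. Our results concern experiments in which whole clusters are independently assigned to treatment.

\begin{enumerate}[(1)]
\item \textit{Sampling-based intervals need not be conservative.} With Pareto sizes and normal outcomes, the nominal 95\% CR interval can have limiting coverage below 85\%. With the critical values that the CS bootstrap estimates, it can be below 89\% (Theorem \ref{thm:fail}).

\item \textit{Valid inference is possible for all cluster sizes.} We introduce the donor bootstrap, which imputes the missing outcomes of the $k$ largest clusters from the next largest ones. Here $k$ may diverge arbitrarily slowly. The method is uniformly valid with no restriction on the sizes (Theorem \ref{thm:valid}). Apart from moment and nondegeneracy conditions, it requires the marginal outcome distributions of those $k$ clusters to be close to the average distribution of their donors.

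\item \textit{Exact inference is possible if and only if the large clusters dominate.} In this model, an interval of the usual order of length can be uniformly asymptotically exact if and only if the $k$ largest clusters carry a share of $\sum_gN_g^2$ that tends to one, where $N_g$ is the size of cluster $g$. The donor bootstrap is then exact (Theorem \ref{thm:iff}). For power-law sizes the dividing exponent is two, the same value at which normality fails in CSW.

\item \textit{The interval cannot be shortened.} No valid interval is shorter by a fixed fraction with probability tending to one. We prove this for outcome distributions without gaps when a few clusters dominate, and for all sizes when outcomes are identically distributed and normal (Theorem \ref{thm:eff}).
\end{enumerate}

Our coverage probabilities average over the assignment and over the outcomes of the $k$ largest clusters. They are therefore not purely design-based, although the potential outcomes of the other $G-k$ clusters may be fixed numbers. Some such departure is needed. With an unignorable cluster and no known bound on outcomes, purely design-based coverage above one half is impossible at the usual order of length (Proposition \ref{prop:fixed}).

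\medskip\noindent{\bf Relation to the Literature:}
Robins (1988), Aronow, Green, and Lee (2014), and Imbens and Menzel (2021) tighten Neyman's variance bound. Su and Ding (2021) and Bugni, Canay, Shaikh, and Tabord-Meehan (2025) study cluster randomized experiments with unequal sizes. These papers work with Gaussian limits. Closest to our negative result are Chen, Kiesel, and Woody (2026). They study the randomization distribution of the studentized statistic when a few units dominate, and show that the outcome distribution does not in general determine the coverage of the Wald interval. Among recent successors of CSW, Egger, Ji, and Wang (2026) use subsampling for a population parameter in gravity models. Yomakou, Taamouti, and Tsyawo (2026) restore normality by weighting clusters equally, which does not preserve our size-weighted sample effect.

The idea of learning the counterfactual distribution of a few units from many others is not ours. It underlies Conley and Taber (2011), Ferman and Pinto (2019), and Lei and Cand\`es (2021). Robins (1988) and Sekhon and Shem-Tov (2021) show that the unidentified correlation drops out when the target is changed to the effect on the treated. We keep Neyman's target, and characterize the cluster sizes for which the correlation can be made to drop out. Treating the sample effect as a random target follows Imbens (2004). Our lower bounds use Bayesian imputation, as in Rubin (1978), as a proof device.

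\section{The Model}\label{sec:model}

There are $G$ clusters with nonrandom sizes $N_1\ge\dots\ge N_G\ge1$. Sizes and distributions may change with $G$. Let $Y_g(d)=N_g^{-1}\sum_{i=1}^{N_g}Y_{gi}(d)$ be the average potential outcome of cluster $g$ under treatment $d\in\{0,1\}$. We observe the assignment $D_g$ and $Y_g=Y_g(D_g)$. With $N=\sum_gN_g$, the target is
\[
\tau=\frac1N\sum_{g=1}^GN_g\{Y_g(1)-Y_g(0)\}.
\]
Let $\hat\delta$ be the OLS coefficient on $D_g$ in the individual-level regression on $(1,D_g)$, and let $\se$ be its CR standard error. Define
\[
s^2=\sum_{g=1}^GN_g^2\qquad\text{and}\qquad w_g=N_g/s .
\]
Then $\sum_gw_g^2=1$ and $w_g^2\le1/g$. The usual order of length for an interval is $s/N$, which equals $G^{-1/2}$ for equal sizes.

We call clusters $1,\dots,k$ \textit{large} and clusters $k+1,\dots,k+K$ \textit{donors}. Fix sequences $k=k_G$, $K=K_G$, and a tolerance $\Delta=\Delta_G$ with
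\begin{equation}\label{eq:rates}
k+K\le G,\qquad k\to\infty,\qquad\sqrt k\,\Delta\to0,\qquad\sqrt K\,\Delta\to\infty .
\end{equation}
These imply $k/K\to0$.\footnote{Given $k/K\to0$, the last condition costs nothing for validity, since $\Delta$ can be enlarged to $\max\{\Delta,(kK)^{-1/4}\}$. It matters for the lower bounds, where it says that the tolerance exceeds the sampling noise among the donors.} The key feature of the sizes is the share left outside the large clusters,
\[
r=r_G=\sum_{g>k}w_g^2 .
\]

Fix constants $q\in(0,1)$ and $C\ge4$, and write $q_1=q$ and $q_0=1-q$.

\begin{assumption}\label{as:design}
The pairs $(Y_g(0),Y_g(1))$ are independent across $g$, possibly degenerate, and satisfy $\E[Y_g(d)^4]\le C$. The $D_g$ are i.i.d.\ Bernoulli$(q)$ and independent of these pairs.
\end{assumption}

Let $F_{g,d}$ be the distribution of $Y_g(d)$, and let $\bar F_d=K^{-1}\sum_{g=k+1}^{k+K}F_{g,d}$. Let $W_2$ be the Wasserstein distance, that is, the smallest $L^2$ distance between random variables with the two given distributions. Define
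\[
m_d=\frac{\sum_{g>k}w_g\E[Y_g(d)]}{\sum_{g>k}w_g}\qquad\text{and}\qquad v_d=\sum_{g>k}w_g^2\,\E[(Y_g(d)-m_d)^2].
\]

\begin{assumption}\label{as:donor}
There are distributions $F_0$ and $F_1$, with densities and fourth moments bounded by $C$, such that for $d=0,1$,
\[
\max_{g\le k}W_2(F_{g,d},F_d)\le\Delta\qquad\text{and}\qquad W_2(\bar F_d,F_d)\le\Delta .
\]
In addition, $1-r+v_0+v_1\ge1/C$.
\end{assumption}

Let $\mathbf P_G$ be the set of data-generating processes (DGPs) that satisfy both assumptions.

The dependence between $Y_g(0)$ and $Y_g(1)$ is unrestricted and may vary with $g$. Outside the large clusters, effects may depend on size in any way that respects the donor average. If those outcomes are fixed, $\bar F_d$ is the empirical distribution of the donors' potential outcomes.

The density bound says that averaging within a large cluster does not remove all randomness. This is the case of nontrivial intra-cluster correlation, in which CSW find that large clusters matter. The last condition excludes outcomes that are almost constant across clusters.

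Fix $a\in(0,1/2)$ and let $z=\Phi^{-1}(1-a/2)$. A sequence of possibly randomized intervals $\CI$, with lengths $|\CI|$, is
\begin{itemize}
\item \textit{valid} if $\liminf_G\inf_{P\in\mathbf P_G}P(\tau\in\CI)\ge1-a$;
\item \textit{exact} if $\sup_{P\in\mathbf P_G}|P(\tau\in\CI)-(1-a)|\to0$;
\item \textit{of order $s/N$} if $(N/s)|\CI|$ is bounded in probability along every sequence $P_G\in\mathbf P_G$.
\end{itemize}
All three notions are asymptotic.

\section{Fragility of the Sampling-Based Methods}\label{sec:fragility}

\subsection{Heuristic Discussions}

Take $q=1/2$ and outcomes with mean zero. Write $\epsilon_g=2D_g-1$ and $Y_g^{\rm mis}=Y_g(1-D_g)$. If each arm contains about half of the individuals, then
\[
\frac{\hat\delta-\tau}{\se}\approx\frac{\sum_gw_g\epsilon_gY_g+\sum_gw_g\epsilon_gY_g^{\rm mis}}{2\sqrt{\sum_gw_g^2Y_g^2}} .
\]
The numerator has an observed part and a missing part, but the denominator sees only the first. When all weights are small, a law of large numbers makes the two parts equally variable, and Neyman's bound follows. When a few weights are large, the missing part can be far more variable than the denominator suggests.

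The same display shows where the unidentified correlation comes from. OLS imputes the missing outcomes from the observed outcomes of the same heavily weighted clusters, so $Y_g$ and $Y_g^{\rm mis}$ enter the error together. If a few clusters carry nearly all the weight, we can instead impute their outcomes from other clusters, at almost no cost in precision. Only $\sum_gw_g\epsilon_gY_g^{\rm mis}$ then remains. This sum contains one potential outcome per cluster, so the marginals determine its distribution.

\subsection{Formal Theory}

Consider the following example. The unordered sizes are i.i.d.\ Pareto with exponent $\alpha\in(1,2)$, rounded up, and $q=1/2$. The variables $Y_g(1)\sim\Nor(0,1)$ and $Y_g(0)\sim\Nor(0,\kappa^2)$, with $\kappa>0$, are mutually independent and independent of the sizes. The population effect is zero.

Let $J^*$ be the limiting distribution function of $\hat\delta/\se$. Call an interval \textit{sampling-calibrated} if it equals $[\hat\delta-\hat c_2\se,\hat\delta-\hat c_1\se]$, where $\hat c_1$ and $\hat c_2$ are the $a/2$ and $1-a/2$ quantiles of some $\hat L$ with $\sup_t|\hat L(t)-J^*(t)|\pto0$. This consistency is the property that Theorem 2 of CSW states for the CS bootstrap.

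\begin{theorem}[Failure of conservativeness]\label{thm:fail}
In this example, let $\CI$ be $[\hat\delta\pm z\,\se]$ or a sampling-calibrated interval.
\begin{enumerate}[(i)]
\item For every $\alpha\in(1,2)$ and $\kappa>0$, there is $c_0>0$, not depending on $a$, such that
\[
\liminf_GP(\tau\notin\CI)\ge c_0\{\log(2/a)\}^{-(1+\alpha)/2}.
\]
Hence both intervals undercover for all sufficiently small $a$.
\item Let $a=0.05$. If $\alpha$ is close enough to one and $\kappa$ is small enough, then $\limsup_GP(\tau\in\CI)$ is below $0.85$ for the first interval and below $0.89$ for the second.
\end{enumerate}
\end{theorem}

Appendix \ref{app:fail} contains the proof. The next result returns to nonrandom sizes and explains why we model the large clusters. It is a simple argument in the spirit of Bahadur and Savage (1956), given in Appendix \ref{app:fixed}.

\begin{proposition}[Limits of purely design-based inference]\label{prop:fixed}
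Suppose that $\limsup_Gw_1>0$. Let $|\CI|=O_p(s/N)$ for some uniformly bounded array of fixed potential outcomes. For every $\eta>0$, one can replace a single potential outcome of cluster $1$ by a constant so that $\liminf_GP(\tau\in\CI)\le1/2+\eta$.
\end{proposition}

\section{The Donor Bootstrap}\label{sec:method}

\subsection{The Method}

We predict the missing outcomes of the large clusters and use Neyman's bound for all other clusters, including the donors. Let $\lambda=\sqrt{q_0/q_1}$.

\begin{algorithm}[Donor bootstrap]\label{alg:main}${}$
\begin{enumerate}[(i)]
\item Let $\hat F_d$ be the empirical distribution of $Y_g$ among donors with $D_g=d$, and let $\hat\mu_d$ be its mean.\footnote{The empirical distribution of an empty group is a point mass at zero. Empty groups have vanishing probability.}
\item Let $\hat m_d$ be the size-weighted mean of $Y_g$ over $g>k$ with $D_g=d$. Set
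\[
\hat v_d=\frac1{q_d}\sum_{g>k}\1\{D_g=d\}w_g^2(Y_g-\hat m_d)^2\quad\text{and}\quad\hat\sigma=\lambda\sqrt{\hat v_1}+\lambda^{-1}\sqrt{\hat v_0}.
\]
\item Compute
\[
\hat\tau=\frac1N\sum_{g\le k}N_g\epsilon_g(Y_g-\hat\mu_{1-D_g})+\frac1N\sum_{g>k}N_g(\hat m_1-\hat m_0).
\]
\item Given the data, draw independently $Z\sim\Nor(0,1)$ and $Y_g^*\sim\hat F_{1-D_g}$ for $g\le k$. Let
\[
H^*=\sum_{g\le k}w_g\epsilon_g(Y_g^*-\hat\mu_{1-D_g}).
\]
\item Given an offset $\hat x$, let $\hat c$ be the supremum over $t\in[0,\hat\sigma]$ of the conditional $(1-a)$ quantile of $|H^*+tZ-\hat x|$. Report
\[
\hat\CI=\left[\hat\tau-\frac sN(\hat x+\hat c),\ \hat\tau-\frac sN(\hat x-\hat c)\right].
\]
\end{enumerate}
\end{algorithm}

We take a supremum because adding Gaussian noise need not increase a quantile of a non-Gaussian variable. The default offset is $\hat x=0$. The following alternative adapts to skewed outcomes.

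\begin{algorithm}[Data-driven offset]\label{alg:offset}
Retain each donor independently with probability $1/k$. Construct $\tilde H$ in the same way as $H^*$, using only the retained donors for both the draws and the centering. Let $\hat x$ be the midpoint of the leftmost shortest closed interval that contains $\tilde H$ with conditional probability at least $1-a$.
\end{algorithm}

The thinning makes the offset asymptotically independent of the estimation error, even when the shortest interval is not unique. Our results hold for both offsets unless we say otherwise.

\bigskip\noindent{\bf Practical Implication:}
The researcher runs the usual regression without the largest clusters, and adds the effects of those clusters back by imputation. Neither a tail exponent nor the constants $C$ and $\Delta$ enter the computation. $\blacktriangle$

\subsection{Theoretical Properties}

\begin{theorem}[Validity for all cluster sizes]\label{thm:valid}
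Under \eqref{eq:rates}, for every array of sizes, $\hat\CI$ is of order $s/N$ and
\[
\liminf_{G\to\infty}\ \inf_{P\in\mathbf P_G}\ \min_{\mathbf d\in\{0,1\}^k}P\bigl(\tau\in\hat\CI\mid(D_1,\dots,D_k)=\mathbf d\bigr)\ge1-a .
\]
If $kw_1^2\to0$, then along every sequence $P_G\in\mathbf P_G$ the midpoint of $\hat\CI$ is $\hat\delta+o_p(s/N)$, and $|\hat\CI|\le2z\,\se+o_p(s/N)$.
\end{theorem}

See Appendix \ref{app:valid} for the proof. Coverage holds whichever large clusters happen to be treated. By the second statement, nothing is lost relative to the CR interval when the large clusters are jointly ignorable.

Our main result determines when Neyman's conservativeness can be removed.

\begin{theorem}[Necessary and sufficient condition for exact inference]\label{thm:iff}
Under \eqref{eq:rates}, the following are equivalent for every array of sizes.
\begin{enumerate}[(a)]
\item $r_G\to0$.
\item The donor bootstrap interval $\hat\CI$ is exact.
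\item Some interval of order $s/N$ is exact.
\end{enumerate}
\end{theorem}

Appendix \ref{app:iff} gives the proof. Statement (c) ranges over all procedures, whatever estimator they use. The next result translates (a) to i.i.d.\ clusters with power-law sizes.

\begin{corollary}[Power-law sizes]\label{cor:power}
Suppose that the unordered triples $(N_g,Y_g(0),Y_g(1))$ are i.i.d., with assignment as in Assumption \ref{as:design}. Let $k=\lceil\log G\rceil$ and $K=\lceil\sqrt G\rceil$.
\begin{enumerate}[(i)]
\item Let $P(N_g>t)$ be regularly varying with index $-\alpha$, where $\alpha\in(0,2)$. Suppose that, given $N_g=n$, the fourth moment of $Y_g(d)$ is bounded in $n$, and its distribution is within $O(n^{-\beta})$ of $F_d$ in $W_2$. Here $\beta>0$, and $F_d$ has a bounded density. Then $r_G\pto0$ and $P(\tau\in\hat\CI)\to1-a$.
\item If $\E[N_g^2]<\infty$, then $r_G\pto1$.
\end{enumerate}
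\end{corollary}

The proof is in Appendix \ref{app:power}. Part (i) covers the example of Theorem \ref{thm:fail}. It also covers $\alpha\le1$, which the CS bootstrap theory excludes. The researcher need not know $\alpha$ or $\beta$.

We turn to length. Call $\hat\CI$ \textit{unimprovable} at a sequence $P_G\in\mathbf P_G$ if every valid interval $\CI$ satisfies
\[
\limsup_GP_G\bigl(|\CI|\le(1-\eta)|\hat\CI|\bigr)<1\qquad\text{for every }\eta\in(0,1).
\]
The competitor may be designed with full knowledge of $P_G$.

\begin{theorem}[Efficiency]\label{thm:eff}
Under \eqref{eq:rates}, $\hat\CI$ is unimprovable at $P_G\in\mathbf P_G$ in each of the following cases.
\begin{enumerate}[(i)]
\item A few clusters dominate, in the sense that $\lim_{j\to\infty}\limsup_G\sum_{g>j}w_g^2=0$. The distributions $F_0$ and $F_1$ do not depend on $G$, their supports are intervals, and $\hat x$ comes from Algorithm \ref{alg:offset}.
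\item The sizes are arbitrary, and $F_{g,d}=F_d=\Nor(\mu_d,\kappa_d^2)$ for all $g$ and $G$, with fourth moments strictly below $C$. In this case
\begin{equation}\label{eq:length}
\frac Ns|\hat\CI|=2z\Bigl\{\sum_{g\le k}w_g^2\kappa_{1-D_g}^2+r(\lambda\kappa_1+\lambda^{-1}\kappa_0)^2\Bigr\}^{1/2}+o_p(1).
\end{equation}
\end{enumerate}
\end{theorem}

The proof appears in Appendix \ref{app:eff}.

\begin{remark}[Size of the gain]
With $q=1/2$ and $\kappa_0=\kappa_1$, the length in \eqref{eq:length} is $\sqrt{1+3r}/2$ times the length given by applying Neyman's variance bound to all clusters. When the large clusters dominate, the interval is half as long. $\blacktriangle$
\end{remark}

\begin{remark}[The sample effect can be the harder target]
Suppose that all clusters have marginals $F_0$ and $F_1$, and that $r\to0$. An unweighted comparison of cluster means gives an interval of order $G^{-1/2}$ for the population effect. This is $o(s/N)$, because $N/s=\sum_gw_g\le\sqrt k+\sqrt{Gr}=o(\sqrt G)$. If the two potential outcomes are independent, Lemma \ref{lem:density} shows that $(N/s)\tau$ has a bounded density given the data. The same interval then covers $\tau$ with probability tending to zero. $\blacktriangle$
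\end{remark}

\section{Summary}

With unignorably large clusters, an interval calibrated for the population effect can undercover the effect on the clusters at hand. Under Assumptions \ref{as:design} and \ref{as:donor}, the donor bootstrap is valid for every sequence of sizes. It is exact when the large clusters carry almost all of the sum of squared sizes, and no interval of the usual order of length is exact otherwise.

The results are asymptotic. They concern a binary treatment assigned independently to clusters that are all observed. With more than two treatments, or with unsampled large clusters, a cluster has several missing outcomes, and our argument for exactness does not apply.

\newpage
\appendix
\section*{Appendix}
\section{Omitted Details}\label{app:details}

To prove a uniform statement, it suffices to prove it along an arbitrary sequence $P_G\in\mathbf P_G$, and we may pass to subsequences on which bounded quantities converge. Lemmas \ref{lem:donor} and \ref{lem:rest} hold conditionally on any sequence of values of $(D_1,\dots,D_k)$, and hence also unconditionally. When $W_2$ is applied to random variables, it refers to their distributions. For $H^*$ and $\tilde H$, these are conditional on the data and the retained set.

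\subsection{The Large Clusters}

Let $\mu_d$ be the mean of $F_d$. For independent $Y_g^\circ\sim F_{1-D_g}$, define
\[
H^\circ=\sum_{g\le k}w_g\epsilon_g(Y_g^\circ-\mu_{1-D_g}).
\]

\begin{lemma}\label{lem:donor}
We have $\sqrt k\,(\hat\mu_d-\mu_d)\pto0$, $W_2(H^*,H^\circ)\pto0$, and $W_2(\tilde H,H^\circ)\pto0$. Moreover, $\hat x=O_p(\sqrt{1-r})$.
\end{lemma}

\begin{proof}
Let $\bar\mu_d$ be the mean of $\bar F_d$. The sum of $\1\{D_g=d\}(Y_g(d)-\bar\mu_d)$ over donors has mean zero and variance $O(K)$. Thus $|\hat\mu_d-\mu_d|\le O_p(K^{-1/2})+\Delta$, and \eqref{eq:rates} gives the first claim.

Since fourth moments are bounded, we may assume that $F_d$ converges in $W_2$. Then $\bar F_d$ has the same limit. Let $B_g$ be i.i.d.\ Bernoulli$(p)$, where $p=1$ for $H^*$ and $p=1/k$ for $\tilde H$. If $f$ is bounded and continuous, or $f(y)=y^2$, then
\[
\frac1{Kpq_d}\sum_{g=k+1}^{k+K}B_g\1\{D_g=d\}f(Y_g(d))
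\]
has mean $\int f\,d\bar F_d$ and variance $O(1/(Kp))=o(1)$. Divide by the same expression with $f=1$. Lemma \ref{lem:w2}(i) shows that the empirical distributions behind $H^*$ and $\tilde H$ are within $o_p(1)$ of $F_d$. Lemma \ref{lem:w2}(ii) then gives the next two claims.

Finally, the conditional standard deviation $\tilde s$ of $\tilde H$ is $O_p(\sqrt{1-r})$. By Chebyshev's inequality, $[\pm\tilde s/\sqrt a]$ has probability at least $1-a>1/2$. A shortest interval with this property intersects it and is no longer. Hence $|\hat x|\le2\tilde s/\sqrt a$.
\end{proof}

\subsection{The Remaining Clusters}

Let $u_g(d)=Y_g(d)-m_d$, and define
\[
R=\sum_{g>k}w_g\{\hat m_1-\hat m_0-Y_g(1)+Y_g(0)\},\qquad\xi_g=w_g(D_g-q)\Bigl\{\frac{u_g(1)}{q_1}+\frac{u_g(0)}{q_0}\Bigr\}.
\]
The $\xi_g$ are independent with mean zero. By Minkowski's inequality,
\begin{equation}\label{eq:neyman}
\sigma^2:=\sum_{g>k}\E[\xi_g^2]=\sum_{g>k}w_g^2\,\E[\{\lambda u_g(1)+\lambda^{-1}u_g(0)\}^2]\le\bar\sigma^2,
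\end{equation}
where $\bar\sigma=\lambda\sqrt{v_1}+\lambda^{-1}\sqrt{v_0}=O(\sqrt r)$.

\begin{lemma}\label{lem:rest}
We have $R=\sum_{g>k}\xi_g+o_p(1)$, $\hat v_d-v_d\pto0$, and $W_2(\sum_{g>k}\xi_g,\sigma Z)\to0$.
\end{lemma}

\begin{proof}
All sums are over $g>k$. Let $A=\sum w_g$, $A_d=\sum\1\{D_g=d\}w_g$, and $U_d=\sum\1\{D_g=d\}w_gu_g(d)$. Since $\sum w_g\E[u_g(d)]=0$, the variable $U_d$ has mean zero and variance $O(r)$. We may assume that $r/A^2$ converges.

Suppose that its limit is zero. Then $A_d/A\pto q_d$ and $\hat m_d-m_d=U_d/A_d\pto0$. The first claim follows from
\[
R-\sum\xi_g=\Bigl(\frac A{A_1}-\frac1{q_1}\Bigr)U_1-\Bigl(\frac A{A_0}-\frac1{q_0}\Bigr)U_0 .
\]
Next, $q_d^{-1}\sum\1\{D_g=d\}w_g^2u_g(d)^2$ has mean $v_d$ and variance $O(w_{k+1}^2)=o(1)$. Its square root differs from $\sqrt{\hat v_d}$ by at most $|\hat m_d-m_d|/\sqrt{q_d}$. This proves the second claim.

Suppose instead that the limit is positive. Since $r\le w_{k+1}A$, we get $A=O(w_{k+1})\to0$ and $r\to0$. Given the assignment, $\hat m_d$ is a convex combination of outcomes, so it is $O_p(1)$. Therefore $R$, $\sum\xi_g$, $\hat v_d$, and $v_d$ all tend to zero in probability.

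The last claim is immediate if $\sigma\to0$. If $\sigma$ has a positive limit, it follows from Lyapunov's theorem and Lemma \ref{lem:w2}(i), because $\sum\E[\xi_g^4]=O(w_{k+1}^2)$.
\end{proof}

\subsection{A Gaussian Submodel}

Fix normal distributions $F_d=\Nor(\mu_d,\kappa_d^2)$ as in Theorem \ref{thm:eff}(ii). Standard normals qualify, since $C\ge4$. For $h=(h_0,h_1)$ and $\rho\in[0,1]$, define $P_{h,\rho}$ as follows. For $g\le k$, the two potential outcomes are independent with distributions $F_0$ and $F_1$. For $g>k$,
\[
Y_g(d)=\mu_d+h_dw_g+\kappa_de_g(d),
\]
where $(e_g(0),e_g(1))$ is standard bivariate normal with correlation $\rho$.

Let $\bar P_\rho$ be the mixture of $P_{h,\rho}$ over $h\sim\Nor(0,MI_2)$, where $M=M_G\to\infty$ and $M=o(\min\{k,K\Delta^2\})$. The distribution of the observed data under $\bar P_\rho$ does not depend on $\rho$. Set
\[
V(\rho)=\sum_{g\le k}w_g^2\kappa_{1-D_g}^2+r(\lambda^2\kappa_1^2+\lambda^{-2}\kappa_0^2+2\rho\kappa_0\kappa_1),
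\]
which is bounded away from zero and infinity. Write $\gamma_v$ for the measure $\Nor(0,v)$.

\begin{lemma}\label{lem:gauss}
The prior probability that $P_{h,\rho}\in\mathbf P_G$ tends to one. If $r$ has a positive limit, there is a statistic $T$, not depending on $\rho$, such that every interval $\CI$ satisfies
\[
\bar P_\rho(\tau\in\CI)=\bar\E\bigl[\gamma_{V(\rho)}\bigl((N/s)\CI-T\bigr)\bigr]+o(1).
\]
\end{lemma}

\begin{proof}
We have $W_2^2(\bar F_d,F_d)\le h_d^2/K$ and $\max_{g>k}|h_d|w_g\le|h_d|/\sqrt k$. Also, $v_d$ is smallest at $h=0$. The first claim follows from the choice of $M$.

For the second claim, known constants can be absorbed in $T$, so take $\mu_0=\mu_1=0$. Summing over $g>k$ with $D_g=d$, let
\[
r_d=\sum w_g^2,\qquad\zeta_d=\sum w_ge_g(d),\qquad X_d=\sum w_gY_g=h_dr_d+\kappa_d\zeta_d .
\]
Then $r_d-q_dr\pto0$. The missing outcomes with $g>k$ contribute
\[
h_1r_0+\rho\kappa_1\zeta_0-h_0r_1-\rho\kappa_0\zeta_1+\nu
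\]
to $(N/s)\tau$. Given the data and $h$, the term $\nu$ is normal with mean zero and variance $(1-\rho^2)(\kappa_1^2r_0+\kappa_0^2r_1)$. Substituting $h_d=(X_d-\kappa_d\zeta_d)/r_d$ turns the contribution into
\[
\Bigl(\frac{r_0}{r_1}X_1-\frac{r_1}{r_0}X_0\Bigr)-\Bigl(\kappa_1\frac{r_0}{r_1}+\rho\kappa_0\Bigr)\zeta_1+\Bigl(\kappa_0\frac{r_1}{r_0}+\rho\kappa_1\Bigr)\zeta_0+\nu .
\]
Let $T$ be the first bracket plus $\sum_{g=1}^Gw_g\epsilon_gY_g$.

Given the assignment, the component of each arm's observed errors orthogonal to $(w_g)$ is independent of $(h,\zeta_0,\zeta_1)$. So the data are informative about $\zeta_d$ only through $X_d$. Given the data, $\zeta_0$ and $\zeta_1$ are therefore independent and normal. The conditional mean of $\zeta_d$ has variance $\kappa_d^2r_d/(Mr_d+\kappa_d^2)\le\kappa_d^2/M$, so it is $o_p(1)$, and the conditional variance of $\zeta_d$ is $r_d+o(1)$.

The last three terms thus have conditional mean $o_p(1)$. Up to $o_p(1)$, their conditional variance is
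\begin{align*}
&\Bigl(\kappa_1\frac{r_0}{r_1}+\rho\kappa_0\Bigr)^2r_1+\Bigl(\kappa_0\frac{r_1}{r_0}+\rho\kappa_1\Bigr)^2r_0+(1-\rho^2)(\kappa_1^2r_0+\kappa_0^2r_1)\\
&\qquad=r\Bigl(\kappa_1^2\frac{r_0}{r_1}+\kappa_0^2\frac{r_1}{r_0}+2\rho\kappa_0\kappa_1\Bigr).
\end{align*}
The missing outcomes with $g\le k$ add an independent centered normal variable with variance $\sum_{g\le k}w_g^2\kappa_{1-D_g}^2$. Since $r_0/r_1\pto\lambda^2$, the conditional distribution of $(N/s)\tau-T$ is normal with mean $o_p(1)$ and variance $V(\rho)+o_p(1)$. Its total variation distance from $\gamma_{V(\rho)}$ is $o_p(1)$, which proves the claim.
\end{proof}

\section{Mathematical Proofs}

We prove the results of Section \ref{sec:method} first, because the proof of Theorem \ref{thm:fail} uses an estimate from the proof of Corollary \ref{cor:power}.

\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

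\begin{proof}
Condition on an arbitrary sequence of values of $(D_1,\dots,D_k)$. Let
\[
E=\frac Ns(\hat\tau-\tau)=\sum_{g\le k}w_g\epsilon_g(Y_g^{\rm mis}-\hat\mu_{1-D_g})+R .
\]
Then $\tau\in\hat\CI$ if and only if $|E-\hat x|\le\hat c$. Lemmas \ref{lem:donor} and \ref{lem:rest} and Chebyshev's inequality give $\hat c=O_p(1)$, so $\hat\CI$ is of order $s/N$. Assume that $(r,\sigma,\bar\sigma)\to(r_\infty,\sigma_\infty,\bar\sigma_\infty)$. Then $\hat\sigma\pto\bar\sigma_\infty\ge\sigma_\infty$.

\medskip\noindent{\bf Step 1.} We separate the error from the offset. Couple each $Y_g^\circ$ optimally with $Y_g^{\rm mis}$, independently of all other clusters. The $L^2$ norm of $\sum_{g\le k}w_g\epsilon_g(Y_g^{\rm mis}-Y_g^\circ)$ is at most $\sqrt k\Delta\to0$.

Obtain $R'$ from $\sum_{g>k}\xi_g$ by replacing the terms of the retained donors with independent copies. Then $R'$ has the same distribution as $\sum_{g>k}\xi_g$ and is independent of the retained set and its data. The mean squared change is at most $2\sigma^2/k$. By the two lemmas,
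\begin{equation}\label{eq:decomp}
E=H^\circ+R'+o_p(1),\qquad\text{where $H^\circ$, $R'$, and $\hat x$ are independent.}
\end{equation}

\medskip\noindent{\bf Step 2.} Suppose that $r_\infty<1$ or $\sigma_\infty>0$. Let $\Gamma=\Gamma_G$ be the distribution of $H^\circ+\sigma_\infty Z$. Its density is eventually bounded by a constant $B$, by Lemma \ref{lem:density} in the first case and by Gaussian smoothing in the second. An optimal coupling and Markov's inequality show that, for any distribution $\Gamma'$ and any $t>0$,
\begin{equation}\label{eq:kolm}
\sup_{\text{intervals }I}|\Gamma'(I)-\Gamma(I)|\le2Bt+W_2^2(\Gamma',\Gamma)/t^2 .
\end{equation}
Let $c(x,u)$ be the smallest $c$ with $\Gamma([x-c,x+c])=u$. By \eqref{eq:decomp}, \eqref{eq:kolm}, and the density bound,
\begin{equation}\label{eq:oracle}
P\{|E-\hat x|\le c(\hat x,u)\}\to u\qquad\text{for each }u\in(0,1).
\end{equation}
The value $\hat t=\min\{\sigma_\infty,\hat\sigma\}$ lies in $[0,\hat\sigma]$ and tends to $\sigma_\infty$. Hence $W_2(H^*+\hat tZ,\Gamma)\pto0$. By \eqref{eq:kolm}, for each small $\eta>0$, we have $\hat c\ge c(\hat x,1-a-\eta)$ with probability tending to one. Now \eqref{eq:oracle} gives limiting coverage of at least $1-a-\eta$.

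\medskip\noindent{\bf Step 3.} Suppose that $r_\infty=1$ and $\sigma_\infty=0$. Then $E$, $\hat x$, and the conditional variance of $H^*$ tend to zero in probability. Assumption \ref{as:donor} gives $\bar\sigma_\infty>0$. Thus $\hat c\pto z\bar\sigma_\infty>0$, and coverage tends to one. This completes the proof of the first statement.

\medskip\noindent{\bf Step 4.} Let $kw_1^2\to0$ and argue unconditionally. Then $r\to1$, $\hat x\pto0$, $\hat c=z\bar\sigma+o_p(1)$, and $E=\sum_{g>k}\xi_g+o_p(1)$.

Since $\sum_gw_g\ge1/w_1\to\infty$, the first case in the proof of Lemma \ref{lem:rest} also applies with all clusters included. Including the large clusters changes $m_d$ and $v_d$ by $O(kw_1^2)$, and adds terms $\xi_g$ with total variance $O(kw_1^2)$. Therefore
\[
\frac Ns(\hat\delta-\tau)=\sum_{g>k}\xi_g+o_p(1)\qquad\text{and}\qquad\Bigl(\frac Ns\se\Bigr)^2=\frac{v_1}{q_1}+\frac{v_0}{q_0}+o_p(1).
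\]
The second statement follows, because $2\sqrt{v_0v_1}\le v_0+v_1$ gives $\bar\sigma^2\le v_1/q_1+v_0/q_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}\label{app:iff}

\begin{proof}
\textit{(a) implies (b).} If $r\to0$, then $\sigma_\infty=0$ and $\hat\sigma\pto0$. By Lemma \ref{lem:donor},
\begin{equation}\label{eq:allt}
\sup_{0\le t\le\hat\sigma}W_2(H^*+tZ,H^\circ)\pto0 .
\end{equation}
By \eqref{eq:kolm}, $\hat c\le c(\hat x,1-a+\eta)$ with probability tending to one. So \eqref{eq:oracle} bounds the limiting coverage above by $1-a+\eta$. Theorem \ref{thm:valid} supplies the lower bound.

\textit{(b) implies (c).} By Theorem \ref{thm:valid}, $\hat\CI$ is of order $s/N$.

\textit{(c) implies (a).} Let $\CI$ be exact and of order $s/N$, and suppose that $r\to r_\infty>0$ along a subsequence. Apply Lemma \ref{lem:gauss} with standard normal $F_d$, and write $I=(N/s)\CI-T$. The distribution of $I$ does not depend on $\rho$, and $|I|=O_p(1)$ under the mixture. Moreover,
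\[
V(\rho)\to1-r_\infty+r_\infty(\lambda^2+\lambda^{-2}+2\rho).
\]
As $\rho$ ranges over $[0,1]$, these limits fill a nondegenerate interval. Exactness gives $\bar\E[\gamma_v(I)]\to1-a$ for every $v$ in that interval.

The functions $x\mapsto\bar P_\rho(x\in I)$ take values in $[0,1]$. Along a further subsequence they converge weak-$*$ in $L^\infty(\mathbb R)$ to some function $p$. By Fubini's theorem,
\[
\bar\E[\gamma_v(I)]\to f(v):=\int p(x)\frac{e^{-x^2/(2v)}}{\sqrt{2\pi v}}\,dx\qquad\text{for every }v>0 .
\]
Because $p$ is bounded, $f$ extends holomorphically to $\operatorname{Re}v>0$. It equals $1-a$ on an interval, and hence for all $v>0$. On the other hand,
\[
f(v)\le\limsup_G\bar\E[\min\{1,|I|/\sqrt v\}],
\]
which tends to zero as $v\to\infty$ because $|I|=O_p(1)$. This is a contradiction.
\end{proof}

\subsection{Proof of Corollary \ref{cor:power}}\label{app:power}

\begin{proof}
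(i) Choose $t_G$ with $G\,P(N_g>t_G)\to1$. For each $\eta>0$, Karamata's theorem gives
\begin{equation}\label{eq:karamata}
t_G^{-2}\,G\,\E[N_g^2\1\{N_g\le\eta t_G\}]\to\frac\alpha{2-\alpha}\eta^{2-\alpha}.
\end{equation}
The number of sizes above $\eta t_G$ is $O_p(1)$, so it is below $k$ with probability tending to one. Also, $t_G/\max_gN_g=O_p(1)$. Letting $\eta\to0$ shows that $r\pto0$.

The number of sizes above $G^{1/(3\alpha)}$ is binomial with mean $G^{2/3+o(1)}$. With probability tending to one, the $k+K$ largest sizes all exceed that threshold and $r\le1/2$. On this event, the conditional distribution given the sizes belongs to $\mathbf P_G$, for $C$ large and
\[
\Delta=\max\{CG^{-\beta/(3\alpha)},(kK)^{-1/4}\}.
\]
Here $F_d$ has a finite fourth moment by Fatou's lemma, and \eqref{eq:rates} holds.

Every subsequence has a further subsequence along which, almost surely, this event eventually occurs and $r\to0$. Along it, the proof that (a) implies (b) shows that the conditional coverage tends to $1-a$. Dominated convergence completes the proof.

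(ii) For every $t$, the sum of the $k$ largest squared sizes is at most $kt^2+\sum_gN_g^2\1\{N_g>t\}$. Divide by $G$, apply the law of large numbers, and let $t\to\infty$. Since $s^2/G\to\E[N_g^2]>0$ almost surely, $r\pto1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}\label{app:eff}

\begin{proof}
Suppose that $\CI$ is valid and that the event $\mathcal A=\{|\CI|\le(1-\eta)|\hat\CI|\}$ has $P_G$-probability tending to one along a subsequence. We derive a contradiction in each case.

\medskip\noindent{\bf Case (i).} Obtain $P_G'$ from $P_G$ by making the two potential outcomes of each large cluster independent, with the same marginals. Then $P_G'\in\mathbf P_G$, and the distribution of the data is unchanged.

The values of $(D_1,\dots,D_k)$ for which $\mathcal A$ has conditional probability $1-o(1)$ have total probability $1-o(1)$. By validity, we can choose among them a sequence whose conditional coverage under $P_G'$ is at least $1-a-o(1)$. Condition on this sequence.

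Pass to a subsequence along which, for each $g$, $D_g$ is eventually constant and $w_g\to\omega_g$. The condition on the sizes gives $r\to0$ and $\sum_g\omega_g^2=1$. It also implies that $H^\circ$ converges in $W_2$ to
\[
H^\infty=\sum_{g=1}^\infty\omega_g\epsilon_g(Y_g^\circ-\mu_{1-D_g}).
\]
Its distribution $\Gamma$ has a bounded density by Lemma \ref{lem:density}.

The support of $\Gamma$ is an interval. To see this, let $y$ lie strictly between two points of the support, and let $t>0$. The $n$th partial sum has an interval as its support. For large $n$ it has mass on both sides of $y$, so it falls within $t$ of $y$ with positive probability. For large $n$ the independent tail of the series is also smaller than $t$ with positive probability. Hence $y$ is in the support.

It follows that enlarging an interval at both ends strictly increases its $\Gamma$-mass whenever that mass is in $(0,1)$. Thus
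\[
Q(\ell)=\max_x\Gamma([x-\ell/2,x+\ell/2])
\]
is continuous, and strictly increasing until it reaches one. Let $Q(\ell^*)=1-a$.

By Lemma \ref{lem:donor} and \eqref{eq:kolm}, the interval in Algorithm \ref{alg:offset} has length $\ell^*+o_p(1)$, and $\hat x$ approaches in probability the compact set of maximizers that define $Q(\ell^*)$. Fix $t>0$. Uniformly on that set, the interval of length $\ell^*+t$ centered at $x$ has mass strictly above $1-a$. By \eqref{eq:allt}, $2\hat c\le\ell^*+t$ with probability tending to one.

Under $P_G'$, the sum $\sum_{g\le k}w_g\epsilon_g(Y_g^{\rm mis}-\mu_{1-D_g})$ is independent of the data and of all the other terms of $(N/s)\tau$. Its distribution converges to $\Gamma$. The conditional coverage of $\CI$ is therefore at most $Q((1-\eta)(\ell^*+t))+o(1)$. For small $t$, this is bounded away from $1-a$ from below, a contradiction.

\medskip\noindent{\bf Case (ii).} Given the assignment, $H^\circ$ is centered normal with variance $b=\sum_{g\le k}w_g^2\kappa_{1-D_g}^2$. Assume that $r\to r_\infty$.

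If $r_\infty=1$, Lemma \ref{lem:donor} gives $\hat x\pto0$. If $r_\infty<1$, the same follows from \eqref{eq:kolm}, because a centered normal distribution has a unique shortest $(1-a)$ interval, with midpoint zero. Lemmas \ref{lem:donor} and \ref{lem:rest} now give $\hat c=z\sqrt{b+\bar\sigma^2}+o_p(1)$. Since $v_d=r\kappa_d^2$, we have $b+\bar\sigma^2=V(1)$. This argument applies along any subsequence and proves \eqref{eq:length}. Consequently,
\[
\mathcal A'=\bigl\{(N/s)|\CI|\le(1-\eta/2)\,2z\sqrt{V(1)}\bigr\}
\]
has $P_G$-probability tending to one along our subsequence.

If $r_\infty=0$, use $P_G'$ from case (i). Since $V(1)=b+o(1)$, the coverage of $\CI$ is at most $2\Phi((1-\eta/2)z)-1+o(1)$. This contradicts validity.

If $r_\infty>0$, note that the data have the same distribution under $P_G$ and $P_{0,1}$. For fixed $h$, the data under $P_{h,1}$ differ by a Gaussian mean shift of bounded Euclidean norm, so the distributions are contiguous. Hence $P_{h,1}(\mathcal A')\to1$. By dominated convergence, the same holds for the mixture with any fixed $M$. It therefore holds for $\bar P_1$ if $M\to\infty$ slowly enough. Lemma \ref{lem:gauss} then gives
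\[
\bar P_1(\tau\in\CI)\le2\Phi((1-\eta/2)z)-1+o(1).
\]
Validity and the first claim of that lemma give $\bar P_1(\tau\in\CI)\ge1-a-o(1)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}\label{app:fail}

\begin{proof}
Write $\kappa_1=1$ and $\kappa_0=\kappa$. Define
\begin{align*}
O_G&=G^{-1/\alpha}\sum_gN_g\epsilon_gY_g,&V_G&=G^{-2/\alpha}\sum_gN_g^2Y_g^2,\\
H_G&=G^{-1/\alpha}\sum_gN_g\epsilon_gY_g^{\rm mis},&B_G&=G^{-2/\alpha}\sum_gN_g^2\kappa_{1-D_g}^2 .
\end{align*}
Let $T_1<T_2<\cdots$ be the points of a unit Poisson process. Any fixed number of the largest sizes, divided by $G^{1/\alpha}$, converge jointly to the corresponding $T_j^{-1/\alpha}$ (LePage, Woodroofe, and Zinn, 1981). By \eqref{eq:karamata}, the smaller sizes contribute negligibly to the sums of squares. Hence
\[
(B_G,V_G)\stackrel d\to(B,V)=\sum_{j=1}^\infty T_j^{-2/\alpha}(\kappa_{1-D_j}^2,Y_j^2),
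\]
where the i.i.d.\ marks $(D_j,Y_j)$ are independent of $(T_j)$.

Since $\alpha>1$, each arm contains a fraction $1/2+o_p(1)$ of the individuals, and its mean outcome is $o_p(1)$. It follows that
\[
\frac{\hat\delta}\se=\frac{O_G}{\sqrt{V_G}}+o_p(1)\qquad\text{and}\qquad\frac{\hat\delta-\tau}\se=\frac{O_G+H_G}{2\sqrt{V_G}}+o_p(1).
\]
Given their magnitudes, the terms of $O_G$ have independent fair signs. Hoeffding's inequality bounds each tail of $J^*$ beyond $c$ by $e^{-c^2/2}$. So sampling-calibrated critical values are at most $c_a+o_p(1)$ in absolute value, where $c_a=\sqrt{2\log(2/a)}\ge z$.

Given the data, $H_G\sim\Nor(0,B_G)$. Among intervals of a given length, a centered normal distribution gives the most mass to the centered one. Therefore, with an independent standard normal $Z$,
\[
\liminf_GP(\tau\notin\CI)\ge\psi(c):=P(Z^2B>4c^2V),
\]
where $c=z$ for the first interval and $c=c_a$ for the second.

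\medskip\noindent(i) Let $L$ be a median of $V'=\sum_{j\ge2}(T_j-T_1)^{-2/\alpha}Y_j^2$. This variable is finite and independent of $(T_1,D_1,Y_1)$. Consider the event
\[
|Z|\ge1,\quad D_1=1,\quad|Y_1|\le\frac\kappa{4c},\quad V'\le L,\quad T_1^{-2/\alpha}\ge\frac{16c^2L}{\kappa^2}.
\]
On it, $4c^2V\le\kappa^2T_1^{-2/\alpha}/2<Z^2B$. For $c\ge1$, its probability is at least a positive constant times $c^{-1-\alpha}$. Take $c=c_a$ and use $\psi(z)\ge\psi(c_a)$.

\medskip\noindent(ii) As $(\alpha,\kappa)\to(1,0)$, the pair $(B,V)$ converges almost surely to
\[
(B_0,V_0)=\Bigl(\sum_{j:D_j=0}T_j^{-2},\ \sum_{j:D_j=1}T_j^{-2}Y_j^2\Bigr).
\]
These two sums are independent. Their Laplace transforms at $t$ are $\exp(-\sqrt{\pi t}/2)$ and $\exp(-\E|Z|\sqrt{\pi t}/2)$. Since $\E[e^{-t/(2Z^2)}]=e^{-\sqrt t}$, the variable $\E|Z|\sqrt{B_0/V_0}$ is distributed as the absolute value of a standard Cauchy variable.

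Now use $\E|Z|=\sqrt{2/\pi}$, $\E|Z|^3=2\E|Z|$, and $\arctan y\ge y-y^3/3$ for $y\ge0$. We obtain
\[
\liminf_{(\alpha,\kappa)\to(1,0)}\psi(c)\ge\frac2\pi\E\left[\arctan\frac{|Z|}{2c\,\E|Z|}\right]\ge\frac1{\pi c}\Bigl(1-\frac\pi{12c^2}\Bigr).
\]
The right side exceeds $0.151$ at $c=1.96$ and exceeds $0.112$ at $c=\sqrt{2\log40}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

\begin{proof}
By symmetry, assume that $q\le1/2$. Pass to a subsequence with $w_1\ge c>0$. Choose $x>0$ so that $P((N/s)|\CI|>x)\le\eta/2$ for large $G$.

Consider the $J\ge2/\eta$ arrays in which $Y_1(1)$ is replaced by $2jx/c$, for $j=1,\dots,J$. Their values of $(N/s)\tau$ are at least $2x$ apart. On $\{D_1=0\}$, they all produce the same data as the original array. If also $(N/s)|\CI|\le x$, the interval covers at most one of their effects. Hence some $j$ has coverage at most $q+\eta/2+1/J\le1/2+\eta$. One value of $j$ does so infinitely often.
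\end{proof}

\section{Auxiliary Lemmas from the Literature}

\begin{lemma}[Bickel and Freedman, 1981, Section 8]\label{lem:w2}
Consider distributions on $\mathbb R$ with finite second moments.
\begin{enumerate}[(i)]
\item Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments.
\item Centering two distributions at their means does not increase their $W_2$ distance. If $(X_j)$ and $(X_j')$ are each finite sequences of independent variables with mean zero, then $W_2^2(\sum_jX_j,\sum_jX_j')\le\sum_jW_2^2(X_j,X_j')$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rudelson and Vershynin, 2015, Theorem 1.2]\label{lem:density}
Let $X_1,\dots,X_n$ be independent with densities bounded by $C$, and let $\sum_jb_j^2=1$. Then $\sum_jb_jX_j$ has a density bounded by $\sqrt2\,C$.
\end{lemma}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

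Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2023): ``When Should You Adjust Standard Errors for Clustering?'' \textit{Quarterly Journal of Economics}, 138, 1--35.

Aronow, P. M., D. P. Green, and D. K. K. Lee (2014): ``Sharp Bounds on the Variance in Randomized Experiments,'' \textit{Annals of Statistics}, 42, 850--871.

Bahadur, R. R., and L. J. Savage (1956): ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

Bickel, P. J., and D. A. Freedman (1981): ``Some Asymptotic Theory for the Bootstrap,'' \textit{Annals of Statistics}, 9, 1196--1217.

Bugni, F. A., I. A. Canay, A. M. Shaikh, and M. Tabord-Meehan (2025): ``Inference for Cluster Randomized Experiments with Nonignorable Cluster Sizes,'' \textit{Journal of Political Economy Microeconomics}, 3.

Chen, X., J. W. Kiesel, and J. R. Woody (2026): ``Studentized Inference in Randomized Experiments When a Few Units Dominate the Outcome Variation,'' arXiv:2611.03561.

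Chiang, H. D., Y. Sasaki, and Y. Wang (2025): ``Genuinely Robust Inference for Clustered Data,'' arXiv:2308.10138, version dated September 22, 2025.

Conley, T. G., and C. R. Taber (2011): ``Inference with `Difference in Differences' with a Small Number of Policy Changes,'' \textit{Review of Economics and Statistics}, 93, 113--125.

Egger, P. H., T. Ji, and Y. Wang (2026): ``The Log of Gravity under Heavy Tails: Why Standard Inference Fails and How to Fix It,'' arXiv:2609.18750.

Ferman, B., and C. Pinto (2019): ``Inference in Differences-in-Differences with Few Treated Groups and Heteroskedasticity,'' \textit{Review of Economics and Statistics}, 101, 452--467.

Imbens, G. W. (2004): ``Nonparametric Estimation of Average Treatment Effects under Exogeneity: A Review,'' \textit{Review of Economics and Statistics}, 86, 4--29.

Imbens, G. W., and K. Menzel (2021): ``A Causal Bootstrap,'' \textit{Annals of Statistics}, 49, 1460--1488.

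Lei, L., and E. J. Cand\`es (2021): ``Conformal Inference of Counterfactuals and Individual Treatment Effects,'' \textit{Journal of the Royal Statistical Society, Series B}, 83, 911--938.

LePage, R., M. Woodroofe, and J. Zinn (1981): ``Convergence to a Stable Distribution via Order Statistics,'' \textit{Annals of Probability}, 9, 624--632.

Neyman, J. (1923): ``On the Application of Probability Theory to Agricultural Experiments. Essay on Principles. Section 9,'' translated in \textit{Statistical Science} (1990), 5, 465--472.

Robins, J. M. (1988): ``Confidence Intervals for Causal Parameters,'' \textit{Statistics in Medicine}, 7, 773--785.

Rubin, D. B. (1978): ``Bayesian Inference for Causal Effects: The Role of Randomization,'' \textit{Annals of Statistics}, 6, 34--58.

Rudelson, M., and R. Vershynin (2015): ``Small Ball Probabilities for Linear Images of High-Dimensional Distributions,'' \textit{International Mathematics Research Notices}, 2015, 9594--9617.

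Sekhon, J. S., and Y. Shem-Tov (2021): ``Inference on a New Class of Sample Average Treatment Effects,'' \textit{Journal of the American Statistical Association}, 116, 798--804.

Su, F., and P. Ding (2021): ``Model-Assisted Analyses of Cluster-Randomized Experiments,'' \textit{Journal of the Royal Statistical Society, Series B}, 83, 994--1015.

Yomakou, A. M., A. Taamouti, and E. S. Tsyawo (2026): ``Z-Estimation under Unignorably Large Clusters,'' arXiv:2611.10925.

\endgroup
\end{document}
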